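\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{A short proof and a correction of the regret bound for the hierarchical discounted Vovk-Azoury-Warmuth forecaster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online least squares regression against a moving comparator in a reproducing kernel Hilbert space. Rokhlin (2025) proposed the H-VAW-D forecaster for this problem, with expected dynamic regret $O(T^{2/3}P_T^{1/3}+\sqrt T\ln T)$, where $P_T$ is the path length of the comparator. We give a short proof of this rate that quotes no regret bound. Rokhlin's main theorem asserts a finer estimate, in which one factor $T$ is replaced by the total squared error of a sequence of hints. We show that this estimate is false for the original algorithm. Our proof gives it in full once a rank-one penalty is added to the update of the base experts, and the cost per round remains $O(T\ln T)$.
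\end{abstract}

\section{Introduction}
In online regression a learner receives an input $x_t$ and a hint $\widetilde y_t$, announces a forecast $\widehat y_t$, and then observes the label $y_t$. For the quadratic loss and a fixed linear comparator, logarithmic regret is attained by the Vovk-Azoury-Warmuth (VAW) forecaster \cite{Vovk,AW}. To follow a comparator that changes with time, Jacobsen and Cutkosky \cite{JC} discounted the past losses in VAW. Their forecaster is called DVAW.

Rokhlin \cite{R} carried this method over to comparators $\mathbf f=(f_1,\dots,f_T)$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. His H-VAW-D algorithm runs DVAW on random features \cite{RR} for a range of dimensions and discount factors, and merges the forecasts by two layers of VAW. The announced rate for its expected \emph{dynamic regret} is
\begin{equation}\label{rate}
O\bigl(T^{2/3}P_T^{1/3}+\sqrt T\ln T\bigr),\qquad P_T=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_{\mathcal H}.
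\end{equation}
The main theorem \cite[Theorem 2]{R} states the finer bound
\begin{equation}\label{fine}
O\Bigl(\bigl((1+b)^2(1+a^2)\rho R^2P_T\Delta_{1:T}^2T\bigr)^{1/3}+(Y+\widetilde Y)^2\sqrt T\ln T+a^2R^2\sqrt T\Bigr),
\end{equation}
where $\Delta_{1:T}^2=\sum_t(y_t-\widetilde y_t)^2$ and the constants are defined in Section \ref{sec:prelim}.

The derivation in \cite{R} starts from \cite[Theorem 3.1]{JC}, which comes from a mirror descent analysis. It then estimates the loss increments of a moving random comparator, bounds the forecasts separately at each layer, and tunes the two parameters in turn, with three cases for each. Xie, Zhang, Zhao and Zhou \cite{XZZZ} shortened the analysis of DVAW by feeding the static VAW bound into the discounted-to-dynamic conversion of Ahn, Zhang, Kook and Dai \cite{Ahn}. Theirs is the simplest treatment of DVAW known to us, and the closest to ours. The RKHS sequel \cite{RK} uses deterministic subspaces and keeps the scheme of \cite{R}.

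It turns out that \cite[Theorem 3.1]{JC} is false as stated (Remark \ref{rem:JC}), and that \eqref{fine} fails for the original H-VAW-D (Theorem \ref{th:false}). The theorem of \cite{R} therefore cannot be proved verbatim: either the bound or the algorithm has to change. Theorem \ref{th:main} gives both repairs by one argument. For the \emph{original} algorithm it proves \eqref{fine} with $T\max_t(y_t-\widetilde y_t)^2$ in place of $\Delta_{1:T}^2$, and hence \eqref{rate}. With one rank-one term added to the DVAW update, it proves \eqref{fine} itself. The argument rests on three observations.
\begin{itemize}
\item \emph{Minimal values suffice.} Completing one square bounds the loss of every forecaster in the hierarchy in terms of the minimal values of its objectives. Evaluating an objective at zero bounds the forecasts at all levels.
\item \emph{The random comparator need not be tracked.} Each minimal value is estimated at a single random vector. The path length enters after the expectation is taken, through a Lipschitz estimate in $\mathcal H$.
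\item \emph{Both parameters can be tuned at once.} We fix the target regret and read off the dimension and the discount factor from it. If the discount factor falls outside the grid, the hint already meets the target.
\end{itemize}

Several tools are borrowed. Comparison with minimal values and the determinant estimate come from the classical analysis of VAW \cite{Vovk,AW,Forster}. The weights $c_t$ below appear in the conversion of \cite{Ahn,XZZZ}. A cost of discounting proportional to $T$ occurs for related algorithms in \cite{YL,WGY}. The random vector is the one used in \cite{RR,R}, and the rank-one term is the cyclic resetting device from recursive least squares \cite{LB}.

Section \ref{sec:prelim} defines the problem and the algorithm. Section \ref{sec:main} contains the whole proof of the upper bounds, and Section \ref{sec:concl} concludes. The counterexample to the uncorrected theorem is in Appendix \ref{app}, and nothing else depends on it.

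\section{Preliminaries}\label{sec:prelim}
Fix a probability space $(\Theta,\mathsf P)$ and a map $\phi:\mathcal X\times\Theta\to[-a,a]$, measurable in $\theta$. Let $\mathcal H$ be the RKHS of the kernel $k(x,x')=\int\phi(x;\theta)\phi(x';\theta)\,\mathsf P(d\theta)$. The correspondence $k(\cdot,x)\mapsto\phi(x;\cdot)$ preserves inner products, so it extends to an isometry $f\mapsto\alpha_f$ of $\mathcal H$ onto the closed span of the functions $\phi(x;\cdot)$ in $L^2(\mathsf P)$. Thus
\begin{equation}\label{rep}
f(x)=\int\alpha_f(\theta)\phi(x;\theta)\,\mathsf P(d\theta),\qquad \|\alpha_f\|_{L^2(\mathsf P)}=\|f\|_{\mathcal H},\qquad |f(x)|\le a\|f\|_{\mathcal H}.
\end{equation}
An i.i.d.\ sample $\theta_1,\dots,\theta_m$ from $\mathsf P$ gives the random features $\Phi_m(x)=m^{-1/2}(\phi(x;\theta_i))_{i=1}^m$, with $\|\Phi_m(x)\|\le a$. The samples for different $m$ may be independent, or may be initial segments of one sequence.

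The data, hints and comparators do not depend on the samples. We assume that $T\ge2$, $a,R>0$, and
\[ |y_t|\le Y,\qquad |\widetilde y_t|\le\widetilde Y,\qquad \|f_t\|_{\mathcal H}\le R. \]
Put $\rho=a(aR+Y)$ and $\Delta_t=y_t-\widetilde y_t$. The cumulative losses and the dynamic regret are
\[ L(\widehat y)=\sum_{t=1}^T(\widehat y_t-y_t)^2,\qquad L(\mathbf f)=\sum_{t=1}^T(f_t(x_t)-y_t)^2,\qquad R_T(\mathbf f)=\frac{L(\widehat y)-L(\mathbf f)}2. \]
As in \cite{R}, constants in $O(\cdot)$ may depend on the fixed parameters of the problem and the algorithm. They do not depend on $T$, the data or $\mathbf f$.

Every forecaster in the hierarchy has the following form. Let $z_t\in\mathbb R^m$ be its inputs, and let $e_1,e_2,\dots$ run cyclically through the standard basis of $\mathbb R^m$. For $\gamma\in(0,1]$, $\lambda>0$ and $\nu\ge0$ put
\begin{equation}\label{F}
F_0(w)=\lambda\|w\|^2,\qquad F_t(w)=\gamma F_{t-1}(w)+(\langle w,z_t\rangle-y_t)^2+\nu\langle w,e_t\rangle^2.
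\end{equation}
Let $\widetilde F_t$ be $F_t$ with the current label $y_t$ replaced by $\widetilde y_t$. The forecast is $\widehat y_t=\langle w_t,z_t\rangle$, where $w_t$ minimizes $\widetilde F_t$. For $\nu=0$ this is DVAW. If also $\gamma=1$ and zero is used in place of the hint, it is VAW. Both $F_t$ and $\widetilde F_t$ have the quadratic part $w^\top\Sigma_tw$, where
\[ \Sigma_0=\lambda I,\qquad \Sigma_t=\gamma\Sigma_{t-1}+z_tz_t^\top+\nu e_te_t^\top. \]
We write $V_t=\min F_t$ and $h_t=z_t^\top\Sigma_t^{-1}z_t\in[0,1)$.

Fix $b>1$. The algorithm has three levels.
\begin{itemize}
\item The \emph{base experts} use \eqref{F} with $z_t=\Phi_m(x_t)$, $\lambda=1/m$ and $\gamma=\eta/(1+\eta)$, for all
\[ m\in\{2^j:0\le j\le\lceil\tfrac12\log_2T\rceil\},\qquad \eta/m\in\{\min(2b^i,T):i=0,1,\dots\}. \]
\item For each $m$, a VAW forecaster with a fixed $\lambda>0$ takes as inputs the hint and the forecasts of the base experts of dimension $m$.
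\item A VAW forecaster with $\lambda=1$ takes as inputs the hint and the second-level forecasts. Its output is the final forecast.
\end{itemize}
We call the forecasters of the last two levels \emph{aggregators}. With $\nu=0$ in the base experts, this is exactly H-VAW-D. The \emph{modified} algorithm has $\nu=a^2$ in the base experts and is otherwise the same.

\section{Main result}\label{sec:main}
Put $c_t=1-\gamma$ for $t<T$ and $c_T=1$. Summing a geometric series gives
\begin{equation}\label{weights}
\sum_{t=s}^Tc_t\gamma^{t-s}=1,\qquad 1\le s\le T.
\end{equation}

\begin{lemma}\label{lem:square}
Every forecaster of the form \eqref{F} satisfies
\[ L(\widehat y)\le\sum_{t=1}^Tc_tV_t+\sum_{t=1}^Th_t\Delta_t^2,\qquad \widehat y_t^{\,2}\le h_tT\max(Y,\widetilde Y)^2. \]
\end{lemma}
\begin{proof}
Up to a constant, $\widetilde F_t(w)=F_t(w)+2\Delta_t\langle w,z_t\rangle$. So $w_t$ differs from the minimizer of $F_t$ by $-\Delta_t\Sigma_t^{-1}z_t$, and
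\[ V_t+h_t\Delta_t^2=F_t(w_t)\ge\gamma V_{t-1}+(\widehat y_t-y_t)^2. \]
Sum over $t$ and use $V_0=0$ to get the first claim. The second follows from the Cauchy-Schwarz inequality, since $w_t^\top\Sigma_tw_t=\widetilde F_t(0)-\widetilde F_t(w_t)\le T\max(Y,\widetilde Y)^2$.
\end{proof}

The next lemma is the only place where the two versions of the algorithm are treated differently.

\begin{lemma}\label{lem:lev}
Let $\|z_t\|\le Z$ for all $t$.
\begin{itemize}
\item[(a)] If $\nu=0$, then $\sum_{t=1}^Th_t\le mT\ln(1/\gamma)+m\ln\bigl(1+Z^2T/(\lambda m)\bigr)$.
\item[(b)] If $\nu=Z^2$, then $h_t\le m(1-\gamma)+m/t$ for all $t$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\det(\gamma\Sigma_{t-1})=\det(\Sigma_t-z_tz_t^\top)=(1-h_t)\det\Sigma_t$, we have
\[ h_t\le-\ln(1-h_t)=m\ln(1/\gamma)+\ln\det\Sigma_t-\ln\det\Sigma_{t-1}. \]
Sum over $t$ and use $\det\Sigma_T\le(\operatorname{tr}\Sigma_T/m)^m\le(\lambda+Z^2T/m)^m$.

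(b) Put $q=\gamma^m$, $n=\lfloor t/m\rfloor+1$ and $G=1+q+\dots+q^{n-1}$. Any $m$ consecutive matrices $\nu e_se_s^\top$ add up to $Z^2I$. Splitting the past into such groups, backwards from $t$, gives $\Sigma_t\succeq z_tz_t^\top+(G-1)Z^2I\succeq Gz_tz_t^\top$. Hence $h_t\le1/G=1-q+q^n/G\le m(1-\gamma)+1/n$.
\end{proof}

\begin{lemma}\label{lem:min}
Put $Q=2a^2R^2T$. For a base expert with parameters $m,\eta$ and $\nu\le a^2$,
\[ \E\sum_{t=1}^Tc_tV_t\le L(\mathbf f)+\frac Qm+2\rho\eta P_T+R^2. \]
\end{lemma}
\begin{proof}
Fix $t$ and let $u=m^{-1/2}(\alpha_{f_t}(\theta_i))_{i=1}^m$. By \eqref{rep}, each coordinate of $u$ has second moment at most $R^2/m$. Also $\langle u,z_s\rangle$ is an average of $m$ i.i.d.\ variables with mean $f_t(x_s)$ and variance at most $a^2R^2$. Therefore
\begin{equation}\label{Vt}
\E V_t\le\E F_t(u)\le\gamma^tR^2+\sum_{s=1}^t\gamma^{t-s}\Bigl((f_t(x_s)-y_s)^2+\frac{2a^2R^2}m\Bigr).
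\end{equation}
The last inequality in \eqref{rep} gives
\[ (f_t(x_s)-y_s)^2\le(f_s(x_s)-y_s)^2+2\rho\sum_{s\le j<t}\|f_{j+1}-f_j\|_{\mathcal H}. \]
Insert this in \eqref{Vt}, multiply by $c_t$ and sum. By \eqref{weights}, each round $s$ gets total weight $1$, the term $R^2$ gets weight $\gamma$, and $2\rho\|f_{j+1}-f_j\|_{\mathcal H}$ gets weight
\[ \sum_{s\le j}\sum_{t>j}c_t\gamma^{t-s}=\sum_{s\le j}\gamma^{j+1-s}\le\frac\gamma{1-\gamma}=\eta.\qedhere \]
\end{proof}

\begin{theorem}\label{th:main}
Put $D=T\max_t\Delta_t^2$ for the original H-VAW-D algorithm, and $D=\Delta_{1:T}^2$ for the modified one. In both cases
\begin{align}
\E R_T(\mathbf f)&\le3\bigl(ba^2\rho R^2P_TDT\bigr)^{1/3}+3\bigl(b\rho P_TD\bigr)^{1/2}\nonumber\\
&\quad+(Y+\widetilde Y)^2\sqrt T\ln\bigl((3+a^2)T\bigr)+3a^2R^2\sqrt T+O(\ln^2T).\label{main}
\end{align}
In particular, the original algorithm attains \eqref{rate}, and the modified algorithm attains \eqref{fine}.
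\end{theorem}
\begin{proof}
(1) \emph{The aggregators.} Each aggregator has $O(\ln T)$ inputs, which are $O(\sqrt T)$ by Lemma \ref{lem:square}. So Lemma \ref{lem:lev}(a) gives $\sum_th_t=O(\ln^2T)$, and by Lemma \ref{lem:square} its loss is at most $V_T+O(\ln^2T)$. Evaluating $F_T$ at a basis vector shows that $V_T$ exceeds the loss of any one input by at most $\lambda$. Apply this at both levels. The final forecast satisfies
\begin{equation}\label{agg}
L(\widehat y)\le L(p)+O(\ln^2T),
\end{equation}
where $p$ is the sequence of hints or the sequence of forecasts of any base expert.

(2) \emph{The base experts.} Combine the three lemmas, using $1-\gamma\le\ln(1/\gamma)\le1/\eta$. The forecasts $p$ of the expert $(m,\eta)$ satisfy
\begin{equation}\label{base}
\E L(p)-L(\mathbf f)\le\frac Qm+\frac{mD}\eta+2\rho\eta P_T+R^2+m(Y+\widetilde Y)^2\ln\bigl((3+a^2)T\bigr).
\end{equation}

(3) \emph{The choice of an expert.} Set the target
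\[ B=(4b\rho P_TDQ)^{1/3}+(2b\rho P_TD)^{1/2}+Q/\sqrt T+D/T. \]
If $D\le2B$, take the hint, whose loss is at most $D$. Otherwise $2<D/B\le T$ and $Q/B\le\sqrt T$, so the grids contain $m$ and $\eta$ with
\[ \frac QB\le m\le\max\Bigl(1,\frac{2Q}B\Bigr),\qquad \frac DB\le\frac\eta m\le\frac{bD}B. \]
The first two terms on the right of \eqref{base} are then at most $B$ each, and so is the third:
\[ 2\rho\eta P_T\le\max\Bigl(\frac{2b\rho P_TD}B,\frac{4b\rho P_TDQ}{B^2}\Bigr)\le B. \]
Since $m\le2\sqrt T$ and $D=O(T)$, in either case \eqref{agg} gives \eqref{main}. Finally, the second term of \eqref{main} is $O((P_T/T)^{1/6})$ times the first, and $P_T\le2RT$. This proves the last assertion.
\end{proof}

\begin{remark}
The modified update of $\Sigma_t$ has two rank-one terms, so $\Sigma_t^{-1}$ is maintained in $O(m^2)$ operations by applying the Sherman-Morrison formula twice. Summing over the grids gives the cost $O(T\ln T)$ per round, as in \cite{R}. The modification uses only the bound $a$ on the feature map. It needs no knowledge of $R$, $Y$, $\widetilde Y$, $P_T$ or $\Delta_{1:T}^2$.
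\end{remark}

\begin{remark}
One may ask for absolute constants in front of the three terms of \eqref{fine}. For $P_T=o(T)$, inequality \eqref{main} already gives this for large $T$. In general its second term can be deleted if the factors $3$ are raised to $4$.

To see this, omit the second term of $B$ and put $\kappa=Q/B$. For $\kappa\ge1/2$ the proof is unchanged, so let $\kappa<1/2$. Step (1) also gives \eqref{agg} for $\kappa p$ and for the zero forecast. We have $L(0)-L(\mathbf f)\le2aRYT$. Unless the hint beats $\mathbf f$, we have $L(\mathbf f)\le D$, and the Cauchy-Schwarz inequality gives $L(0)-L(\mathbf f)\le\sqrt{2DQ}+Q/2$. So we may assume that $B<aRYT$ and $\kappa D/B>2$. Take $m=1$ and $\kappa D/B\le\eta\le b\kappa D/B$, and apply \eqref{base} to $\mathbf f/\kappa$. Since $aR/\kappa<Y/2$, this increases $\rho$ by a factor of at most $3/2$. By convexity $L(\kappa p)\le(1-\kappa)L(0)+\kappa L(p)$, whence
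\[ \E L(\kappa p)-L(\mathbf f)\le\frac Q{2\kappa}+\kappa\bigl(\E L(p)-L(\mathbf f/\kappa)\bigr)\le4B+O(\ln T). \]
\end{remark}

\begin{remark}\label{rem:JC}
According to \cite[Theorem 3.1]{JC}, quoted as Theorem 1 in \cite{R}, the regret of DVAW against the zero comparator is at most
\[ \frac m2\max_t\Delta_t^2\,\ln\Bigl(1+\frac{\sum_t\gamma^{T-t}\|z_t\|^2}{\lambda m}\Bigr)+\frac m2\Delta_{1:T}^2\ln\frac1\gamma. \]
Take $m=1$, $\lambda=2$, $T=n^2$, $\gamma^n=1/2$ and $y_t=0$. Let $z_t=\widetilde y_t=1$ if $n$ divides $t$, and $z_t=\widetilde y_t=0$ otherwise. In each of the $n$ active rounds $\Sigma_t=2$ and $\widehat y_t=1/2$. The regret is $n/8$, whereas the displayed bound is at most $\ln2$.

The version with zero hints, which also appears in \cite[Theorem 2]{XZZZ}, fails for the same inputs if the active rounds carry the labels $(-1)^{t/n}$. Every active forecast after the first then has the wrong sign and modulus at least $1/8$. The underlying difficulty is that $\det\Sigma_t$ can decrease, so the weights $\Delta_t^2$ cannot be carried through the telescoping sum in Lemma \ref{lem:lev}(a).
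\end{remark}

The aggregators do not make up for this defect, so the two values of $D$ in Theorem \ref{th:main} have to be distinguished.

\begin{theorem}\label{th:false}
Consider the original H-VAW-D algorithm with any $b>1$ and any second-level $\lambda>0$. There is a feature map with $a=1$ such that, for infinitely many $T$, some data and comparators with $Y=\widetilde Y=1$ and $R=3$ satisfy
\[ (P_T\Delta_{1:T}^2T)^{1/3}=O(T^{43/45}),\qquad \E R_T(\mathbf f)=\Omega(T^{23/24}). \]
Since $23/24>43/45$, the bound \eqref{fine} fails for this algorithm.
\end{theorem}
The proof is in Appendix \ref{app}.

\section{Conclusion}\label{sec:concl}
The rate \eqref{rate} for H-VAW-D follows from a completed square, a determinant estimate, a variance bound and one choice of parameters. The hint-dependent bound \eqref{fine} is false for the original algorithm. It follows from the same argument when the penalty of the base experts is renewed, one coordinate per round. We do not know the best bound in terms of $P_T$, $\Delta_{1:T}^2$ and $T$ that the original algorithm satisfies.

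\appendix
\section{Proof of Theorem \ref{th:false}}\label{app}
We construct four types of rounds on which the hint and all base experts obey a linear relation that the labels violate. The aggregators are nearly linear on most blocks of time, so they inherit the relation.

\medskip
(1) \emph{The data.} Let $\mathsf P$ be Lebesgue measure on $[0,1]$, let $\mathcal X$ be the set of step functions $[0,1]\to[-1,1]$, and let $\phi(x;\theta)=x(\theta)$. For a large power of two $N$ put
\[ T=4N^{30},\qquad \tau=N^2,\qquad \varepsilon=N^{-1/2}. \]
Choose disjoint intervals $A,A',S_0,\dots,S_N$, the first two of length $1/4$ and the others of length $1/(4N)$. Divide time into $N^{27}$ \emph{blocks} of $N^3$ \emph{cycles}. Cycle $n$ consists of four rounds:
\[
\begin{array}{cccc}
\toprule
\text{type}&x_t&y_t&\widetilde y_t\\
\midrule
1&\ind_A&\sigma&\sigma\\
2&\ind_{A'}+\sigma'\ind_{S_0}&\varepsilon\sigma'&\varepsilon\sigma'\\
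3&\ind_{S_0}&\varepsilon&\varepsilon\\
4&\ind_{S_i}&0&1\\
\bottomrule
\end{array}
\]
The last row applies if $n\equiv i\pmod\tau$ with $1\le i\le N$. In the other cycles the fourth round has $x_t=0$ and $y_t=\widetilde y_t=0$. The signs are independent and uniform: $\sigma$ is redrawn for each block, and $\sigma'$ every $2\tau$ cycles. In the first block we put $\sigma=0$, to respect the convention $\widetilde y_1=0$ of \cite{R}.

Let $f_t(x)=\int(4\sigma\ind_A+4\sqrt N\ind_{S_0})\,x\,d\mathsf P$. Then $\|f_t\|_{\mathcal H}^2\le8$, $L(\mathbf f)=0$, $P_T\le4N^{27}$ and $\Delta_{1:T}^2=N^{29}$. This gives the first estimate of the theorem. It remains to prove that $\E L(\widehat y)=\Omega(N^{27+7/4})$ on average over the signs, since some choice of signs then has the same property.

\medskip
(2) \emph{The samples.} Say that a dimension $m$ \emph{sees} an interval if its sample has a point there. Let $J$ be the set of $i\in\{1,\dots,N\}$ for which the following holds: each of $A,A'$ is seen exactly by the dimensions $m\ge4$, and each of $S_0,S_i$ exactly by the dimensions $m>N$. The probability that $i\in J$ is bounded below by a positive absolute constant.

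Indeed, for nested samples it suffices that $\theta_1,\theta_2$ miss all four intervals, $\theta_3\in A$, $\theta_4\in A'$, the points $\theta_5,\dots,\theta_N$ miss $S_0\cup S_i$, and the next $N$ points hit both $S_0$ and $S_i$. For independent samples, the condition on each single $m$ has probability bounded away from zero. It fails with probability at most $2(3/4)^m+m/(2N)$ for $4\le m\le N$, and at most $2(3/4)^m+2e^{-m/(4N)}$ for $m>N$. These bounds have a bounded sum over powers of two, so the product of the success probabilities is bounded away from zero.

Thus $\E|J|=\Omega(N)$. From now on fix samples with $J\ne\emptyset$.

\medskip
(3) \emph{The base experts.} Minimizing over $w$ with the sum of its coordinates in each interval fixed shows that a base expert is equivalent to the following forecaster. Its inputs are the values of $x_t$ on the intervals $S$ that it sees. Its initial penalty is $u^\top\Lambda u=\sum_Su_S^2/n_S$, where $n_S\ge1$ is the number of sample points in $S$. The objective splits into one-dimensional parts, except that $A'$ and $S_0$ are coupled when $m>N$.

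Consider a block that starts after cycle $n_0\ge N^{30}/2$. In the coupled part, $u^*=(0,\varepsilon)$ fits all labels and hints, so the minimizer is $u^*-\gamma^t\Sigma_t^{-1}\Lambda u^*$. The inputs $(1,\sigma')$ and $(0,1)$ of each past cycle contribute at least $\gamma^tI/3$ to $\Sigma_t$. Hence the forecasts of this part equal $y_t+O(\varepsilon/T)$.

For the one-dimensional parts put $q=\gamma^4$ and $\psi(j)=(1-q^j)/(1-q^{n_0})$. Suppose that $S$ is visited every $r$ cycles, where $r\in\{1,\tau\}$. At a visit, the forecast is the sum of the hint and the discounted past labels of $S$, divided by the sum of $\gamma^t/n_S$ and the discounted number of visits. This denominator exceeds
\[ \frac1{\psi(r)}=\sum_{0\le k<n_0/r}q^{kr}\ge\frac{n_0}r\,q^{n_0/2} \]
by at most $(N^3+1)q^{n_0}$. So its reciprocal is $\psi(r)+O(N^7/T^2)$.

We obtain the following table, with errors $O(1/T)$. In its first two rows the relevant sign is in its $j$th cycle, $j\le2\tau$. The coefficient of a sign means half the difference between the values at $+1$ and $-1$, all other signs being fixed.
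\[
\begin{array}{lcccc}
\toprule
&\text{hint}&4\le m\le N&m>N&\text{label}\\
\midrule
\text{type 1, coefficient of }\sigma&1&\psi(j)&\psi(j)&1\\
\text{type 2, coefficient of }\sigma'\text{ divided by }\varepsilon&1&\psi(j)&1&1\\
\text{type 3, value divided by }\varepsilon&1&0&1&1\\
\text{type 4 with }i\in J\text{, value}&1&0&\psi(\tau)&0\\
\bottomrule
\end{array}
\]
The experts with $m\le2$ predict zero in all these rounds.

\medskip
(4) \emph{Fixed linear combinations.} Let $\xi_t$ be the vector formed by the hint and all base forecasts. Let $\beta$ be a weight vector determined before the block, with $\|\beta\|_1=o(T)$. We claim that, conditionally on the past,
\begin{equation}\label{block}
\E\sum_{t\in\text{block}}\min\{1,(\langle\beta,\xi_t\rangle-y_t)^2\}=\Omega(N^{3/4}|J|).
\end{equation}
In each row of the table, combine the entries of the hint and the experts with the weights $\beta$, and subtract the label entry. Call the results $g_1(j),g_2(j),g_3,g_4$. The table shows that
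\[ g_4-g_1(\tau)+g_2(\tau)-g_3=1, \]
so one of these four numbers has modulus at least $1/4$.

Suppose that it is $g(\tau)$, where $g\in\{g_1,g_2\}$. The function $g$ is a constant plus a combination of the sequences $q^j$. The moduli of the coefficients sum to at most $T^3$, because $1/(1-q^{n_0})\le1+\eta=O(T^{3/2})$. For $K=400$ and every integer $1\le d\le N^{7/4}$,
\[ \Bigl|\sum_{k=0}^K(-1)^k\binom Kk g(\tau+kd)\Bigr|\le T^3\max_{0\le q\le1}q^\tau(1-q^d)^K\le T^3\Bigl(\frac{Kd}\tau\Bigr)^K=o(1). \]
So for each such $d$ there is $k\in\{1,\dots,K\}$ with $|g(\tau+kd)|\ge2^{-K-3}$. An index $\tau+kd$ arises from at most $K$ values of $d$. Hence $|g(j)|=\Omega(1)$ for $\Omega(N^{7/4})$ indices $j\le2\tau$. In each corresponding round, at least one of the two values of the current sign produces an error $\Omega(1)$ for type 1, or $\Omega(\varepsilon)$ for type 2.

The sign $\sigma'$ is drawn $N/2$ times in a block, and each $S_i$ with $i\ge1$ is visited $N$ times. In the four cases the left side of \eqref{block} is therefore at least of order
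\[ N^{7/4},\qquad N\cdot N^{7/4}\varepsilon^2,\qquad N^3\varepsilon^2,\qquad N|J|, \]
respectively. Since $|J|\le N$, this proves \eqref{block}.

\medskip
(5) \emph{The aggregators.} Call a block \emph{regular} if $h_t\le N^5/T$ throughout the block for every aggregator. There are $O(\ln T)$ aggregators, each with $\sum_th_t=O(\ln^2T)$. So the other blocks contain $O(N^{28}\ln^3T)$ rounds in total.

Consider one aggregator and a block starting after round $t_0$, and let $v$ minimize $F_{t_0}$. The hint is one of the inputs, so $\lambda\|v\|^2\le V_{t_0}\le\lambda+N^{29}$, and $\|v\|_1^2=O(N^{29}\ln T)$. Within the block the normal equations give
\[ \Sigma_t(w_t-v)=\sum_{t_0<s<t}y_sz_s-\sum_{t_0<s\le t}\langle v,z_s\rangle z_s. \]
In a regular block $|z_t^\top\Sigma_t^{-1}z_s|\le\sqrt{h_th_s}\le N^5/T$ for $s\le t$, and $|\langle w_s,z_s\rangle|\le N^{5/2}$ by Lemma \ref{lem:square}. Thus the maximum $\delta$ of $|\langle w_t-v,z_t\rangle|$ over the block satisfies
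\[ \delta\le4N^3\cdot\frac{N^5}T\,(1+N^{5/2}+\delta),\qquad\text{so}\qquad\delta=O(N^{11}/T). \]

Composing the vectors $v$ of the two levels gives a vector $\beta$, determined before the block, with $\|\beta\|_1=O(N^{29}\ln T)=o(T)$. If the block is regular, the final forecast equals $\langle\beta,\xi_t\rangle+O(N^{-4})$ on it. The function $\min\{1,x^2\}$ is $2$-Lipschitz and bounded by $1$. Summing \eqref{block} over the second half of the blocks and averaging over the samples, we get
\[ \E L(\widehat y)\ge\Omega\bigl(N^{27}N^{3/4}\,\E|J|\bigr)-O(N^{28}\ln^3T)-O(TN^{-4})=\Omega(N^{27+7/4}). \]
This completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{Ahn} K.~Ahn, Z.~Zhang, Y.~Kook and Y.~Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. In \emph{International Conference on Machine Learning}, 2024.
\bibitem{AW} K.~S.~Azoury and M.~K.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43 (2001), 211--246.
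\bibitem{Forster} J.~Forster. On relative loss bounds in generalized linear regression. In \emph{Fundamentals of Computation Theory}, 1999.
\bibitem{JC} A.~Jacobsen and A.~Cutkosky. Online linear regression in dynamic environments via discounting. In \emph{International Conference on Machine Learning}, PMLR 235 (2024), 21083--21120. arXiv:2405.19175.
\bibitem{LB} B.~Lai and D.~S.~Bernstein. Exponential resetting and cyclic resetting recursive least squares. \emph{IEEE Control Systems Letters} 7 (2023).
\bibitem{RR} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. In \emph{Advances in Neural Information Processing Systems}, 2008.
\bibitem{R} D.~B.~Rokhlin. A hierarchical Vovk-Azoury-Warmuth forecaster with discounting for online regression in RKHS. arXiv:2506.22631, 2025.
\bibitem{RK} D.~B.~Rokhlin and G.~A.~Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021, 2026.
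\bibitem{Vovk} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review} 69 (2001), 213--248.
\bibitem{WGY} Y.~Wang, Y.~Goude and Q.~Yao. Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541, 2026.
\bibitem{XZZZ} Y.-F.~Xie, Y.-J.~Zhang, P.~Zhao and Z.-H.~Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.
\bibitem{YL} J.~Yuan and A.~Lamperski. Trading-off static and dynamic regret in online least-squares and beyond. In \emph{AAAI Conference on Artificial Intelligence}, 2020. arXiv:1909.03118.
\end{thebibliography}

\end{document}
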